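# Minimum Evolution on Kalmanson Metrics and Maximum Parsimony on Circular Splits Are Solvable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

The minimum evolution problem asks for a shortest phylogenetic tree whose path lengths dominate the estimated distances between $n$ taxa. It is $\mathcal{NP}$-hard, as is the maximum parsimony problem. We solve both problems exactly on circular data, that is, on Kalmanson metrics and on binary characters that split one circular order of the taxa into arcs. On such data the two criteria have the same optimal value, and some tree that respects the circular order is optimal among all trees. Its length is half the length of an explicit tour of the taxa. Given the order, this tree can be found in $O(n^6)$ time. We also obtain a linear program of polynomial size that gives a lower bound for every distance matrix and is exact for the Kalmanson metrics of the chosen order.

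**Keywords:** phylogenetic estimation; minimum evolution criterion; maximum parsimony; Kalmanson metrics; Steiner trees; dynamic programming

## 1. INTRODUCTION

Let $\Gamma=\{1,\dots,n\}$, $n\ge 3$, be a set of taxa. A *phylogenetic tree* (PT) is an unrooted tree $T$ with leaf set $\Gamma$ whose internal vertices have degree three. An edge is *external* if it is incident to a leaf, and *internal* otherwise. We denote by $P_{uv}$ the path between two vertices $u$ and $v$, and by $w(P_{uv})$ its length under edge weights $w$. All the matrices in this article are real and symmetric, with zero diagonal. A *metric* is a nonnegative matrix that satisfies the triangle inequality.

Given a matrix $\mathbf D=\{d_{ij}\}$, the *Minimum Evolution Problem* (MEP) of Beyer et al. [3] and Waterman et al. [28] is the following.

**Model 1.**

$$
\begin{aligned}
z^*(\mathbf D)=\min_{T,\,w}\ &\sum_{e} w_e\\
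\text{s.t. }\ &w(P_{ij})\ge d_{ij}\qquad \forall\, i,j\in\Gamma:\ i<j\\
&w\ge 0,\qquad T \text{ a PT on }\Gamma .
\end{aligned}
$$

The second problem that we consider works on characters. A *split* $\sigma$ is a partition of $\Gamma$ into two nonempty sides, or equivalently a nonconstant binary character. Each edge of a PT induces a split, and these are the *splits of the PT*. Color the two sides of $\sigma$ differently and extend the coloring to the internal vertices of $T$. An edge *changes* if its ends have different colors. The *score* $\ell(T,\sigma)$ is the least number of changing edges over all extensions. Given weights $\alpha_\sigma\ge0$, the *Maximum Parsimony Problem* (MPP) asks for a PT that minimizes $\sum_\sigma\alpha_\sigma\ell(T,\sigma)$.

Catanzaro, Labbé, Pesenti, and Salazar-González [7] proposed mixed integer models for MEP. Their best model solved benchmark instances with 8 taxa, but none with 10 within three hours, and its linear relaxation was weak. The best of their lower bounds was half the length of a shortest traveling salesman tour, following [24]. A branch-price-and-cut algorithm [6] later improved on these models, without a polynomial guarantee.

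For metrics, MEP is also known as the abstract Steiner problem [12] and as the one-dimensional minimal filling problem [20], and it is APX-hard [16]. Its optimum is a minimum, over all PTs, of a maximum over so-called multi-tours [13, 21]. MPP is $\mathcal{NP}$-hard [17], and is tractable when the data differ from a perfect phylogeny by a bounded number of changes [4]. In both cases, the classical tractable instances are those that almost fit a single tree.

In this article we allow data that are far from every tree. Place the taxa on a circle in the order $1,\dots,n$. A split is *circular* if both its sides are arcs. A matrix is *Kalmanson* [22] if

$$
d_{ik}+d_{jl}\ \ge\ \max\{d_{ij}+d_{kl},\ d_{il}+d_{jk}\}\qquad \forall\, i<j<k<l. \tag{1}
$$

It is *strictly Kalmanson* if all these inequalities are strict. The Kalmanson metrics are exactly the Hamming distances defined by weighted circular splits [1, 8, 9]. They form a cone of full dimension $n(n-1)/2$, whereas the metrics of a given PT have dimension $2n-3$. They include:

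- the mixtures of tree metrics whose trees can be drawn with a common leaf order;
- the distances fitted by Neighbor-Net [5];
- the distances between the vertices of a convex polygon.

If the order is not given, it can be found in polynomial time [9, 11].

Call a PT *planar* if all its splits are circular. We prove the following results.

1. For a Kalmanson metric, some planar PT is optimal for MEP among all PTs. The optimal value equals that of MPP on the underlying circular splits (Theorem 3).
2. MEP on Kalmanson metrics and MPP on circular splits can be solved in $O(n^6)$ arithmetic operations, once the order and the distance matrix are known (Theorem 4).
3. For every matrix and every order of the taxa, a linear program of polynomial size bounds $z^*$ from below. Its error is at most $n\varepsilon$ if the matrix is entrywise within $\varepsilon$ of a Kalmanson metric for that order (Theorem 5).

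To our knowledge, neither problem was known to be polynomial on circular data. The closest work is that of Bastkowski, Spillner, and Moulton [2], who optimize a least squares version of minimum evolution over the planar PTs of a given order. There, planarity is a restriction imposed on the search.

Polynomial Steiner tree algorithms are also known for terminals on one face of a planar graph [14], and for Kalmanson matrices that list the Steiner vertices together with the terminals [23]. Neither applies here, because the ancestors are not given and need not lie in a plane or on the circle. Planarity alone would not suffice either. The Euclidean Steiner problem is $\mathcal{NP}$-hard even for terminals on two parallel lines [27].

Section 2 recalls the decomposition into circular splits and the dual of MEP on a fixed tree. Section 3 determines the structure of the optimal trees. Section 4 gives the algorithm, and Section 5 the lower bound. Section 6 discusses examples and the limits of the results.

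## 2. CIRCULAR SPLITS AND THE DUAL MODEL

The facts in this section are known. We include short proofs.

### 2.1. Decomposition into Circular Splits

For a split $\sigma$, let $\delta^\sigma_{ij}=1$ if $\sigma$ separates $i$ and $j$, and $\delta^\sigma_{ij}=0$ otherwise. A split is *trivial* if one side is a single taxon. Let $\mathcal C$ be the set of the $n(n-1)/2$ circular splits. If $\sigma\in\mathcal C$ has the arc $\{i,\dots,j\}$ as a side, define, with indices modulo $n$,

$$
\alpha_\sigma(\mathbf D)=\tfrac12\,(d_{i-1,j}+d_{i,j+1}-d_{ij}-d_{i-1,j+1}).
$$

Let $\tau\in\mathcal C$ be encoded by signs $\chi_a=\pm1$. Then $\alpha_\sigma(\delta^\tau)=\frac14(\chi_i-\chi_{i-1})(\chi_j-\chi_{j+1})$, which is 1 if $\tau=\sigma$ and 0 otherwise. Hence the matrices $\delta^\sigma$, $\sigma\in\mathcal C$, form a basis, and every matrix satisfies

$$
\mathbf D=\sum_{\sigma\in\mathcal C}\alpha_\sigma\,\delta^\sigma,\qquad \alpha_\sigma=\alpha_\sigma(\mathbf D). \tag{2}
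$$

If $\mathbf D$ is Kalmanson, then $\alpha_\sigma\ge0$ for every nontrivial $\sigma$. These coefficients are positive if $\mathbf D$ is strictly Kalmanson. If $\mathbf D$ is a metric, then $\alpha_\sigma\ge0$ for every trivial $\sigma$. Conversely, each $\delta^\sigma$ with $\sigma\in\mathcal C$ is a Kalmanson metric, and the sum of all of them is strictly Kalmanson.

### 2.2. Free Weights and Duality

Fix a PT $T$. Call $w$ *feasible* if $w(P_{ij})\ge d_{ij}$ for all $i<j$, whatever the signs of its entries. Let $L(T,\mathbf D)$ be the least total weight of a feasible $w$, and put $L^*(\mathbf D)=\min_T L(T,\mathbf D)$. Write

$$
\langle y,\mathbf D\rangle=\sum_{i<j}y_{ij}d_{ij},\qquad y(\sigma)=\langle y,\delta^\sigma\rangle .
$$

By linear programming duality, $L(T,\mathbf D)$ is the value of the following model.

**Model 2.**

$$
\begin{aligned}
\max\ &\langle y,\mathbf D\rangle\\
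\text{s.t. }\ &\sum_{i<j:\ e\in P_{ij}}y_{ij}=1\qquad\text{for every edge } e \text{ of } T\\
&y\ge0 .
\end{aligned}
$$

Let $Y(T)$ be its feasible set. We call $y_{ij}$ the *mass* of $P_{ij}$, and we call $P_{ij}$ *active* if $y_{ij}>0$. If $w$ and $y$ are optimal, every active path satisfies $w(P_{ij})=d_{ij}$.

The polytope $Y(T)$ contains the strictly positive vector $y^\circ_{ij}=2^{1-|P_{ij}|}$, where $|P_{ij}|$ is the number of edges of the path [26]. So $L(T,\cdot)$ is finite and continuous.

A *turn* is a pair of edges incident to the same internal vertex. Each of the three edges at such a vertex carries mass 1 and belongs to two of its three turns. Therefore, for all $y\in Y(T)$,

$$
\text{the paths through any given turn have total mass } 1/2. \tag{3}
$$

The next lemma is due to Ivanov, Ovsyannikov, Strelkova, and Tuzhilin [19].

**Lemma 1.** *If $\mathbf D$ is a metric, then $L^*(\mathbf D)$ is attained by a PT with nonnegative weights. Hence $z^*(\mathbf D)=L^*(\mathbf D)$.*

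**Proof.** For a feasible $w$, the total weight equals $\sum_{i<j} y^\circ_{ij}w(P_{ij})$. Since $y^\circ>0$, path lengths are bounded over the optimal solutions. Among the pairs $(S,w)$ attaining $L^*(\mathbf D)$, choose one that maximizes $\sum_{i<j}w(P_{ij})$.

Suppose that an internal edge has weight $-t<0$. Let $A_1,A_2$ be the subtrees attached at one of its ends, and $B_1,B_2$ those attached at the other. Exchange $A_2$ and $B_1$, give the edge weight $t$, and subtract $t/2$ from each of the four adjacent edges. The total weight is unchanged. The paths between $A_1$ and $B_2$, and those between $A_2$ and $B_1$, become longer by $t$. All other paths keep their lengths. This contradicts the choice of $(S,w)$.

Now let $e$ be the external edge of a taxon $a$, and let $y$ be optimal for Model 2. By (3), some active path $P_{bc}$ passes through the neighbor of $a$ and avoids $e$. Then

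$$
2w_e=w(P_{ab})+w(P_{ac})-w(P_{bc})\ge d_{ab}+d_{ac}-d_{bc}\ge0. \qquad ■
$$

The second fact is Assertion 9 of Ivanov and Tuzhilin [21]. It is needed only in Section 5.

**Lemma 2.** *If $y\in Y(T)$, then $y(\sigma)\ge1$ for every split $\sigma$.*

**Proof.** We use induction on $n$. If $n=3$, then $\sigma$ is a split of $T$ and $y(\sigma)=1$.

Let $n\ge4$, and call two leaves with a common neighbor a *cherry*. If some cherry lies on one side of $\sigma$, merge it into one leaf and add the corresponding masses. This gives a feasible vector for a smaller PT with the same value of $y(\sigma)$. Otherwise $\sigma$ separates every cherry. There are at least two cherries, and by (3) each contributes $1/2$ to $y(\sigma)$. ■

## 3. STRUCTURE OF THE OPTIMAL TREES

### 3.1. The Length of a Planar Tree

Root a PT $T$ at taxon $n$, and let $r$ be the neighbor of $n$. For a vertex $v\neq n$, let $C(v)$ be the set of taxa in the subtree of $v$. The tree is planar if and only if every $C(v)$ is an interval of $\{1,\dots,n-1\}$. In that case each internal vertex $v$ has a left child $u$ and a right child $u'$, with $C(u)$ preceding $C(u')$.

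For a planar $T$, we assign two taxa $\lambda(v)\le\rho(v)$ of $C(v)$ to each vertex $v\ne n$. For a leaf, $\lambda(v)=\rho(v)=v$. For an internal vertex,

$$
\lambda(v)=\rho(u),\qquad \rho(v)=\lambda(u'),\qquad\text{and } v \text{ creates the pair }\{\lambda(u),\rho(u')\}. \tag{4}
$$

The *zigzag tour* $Z(T)$ consists of the $n-2$ created pairs together with $\{\lambda(r),n\}$ and $\{\rho(r),n\}$. Its pairs are the ends of the paths of $T$ that turn alternately left and right. Such paths are familiar as the medial strands of circular planar networks [10].

As an example, let $n=6$, and let the sets $C(v)$ of the internal vertices be $\{3,4\}$, $\{2,3,4\}$, $\{2,\dots,5\}$, and $\{1,\dots,5\}$. Then $Z(T)$ is the cycle $1,5,2,4,3,6$.

By induction on (4), the pairs created in the subtree of $v$ form a Hamiltonian path on $C(v)$ from $\lambda(v)$ to $\rho(v)$. So $Z(T)$ is a Hamiltonian cycle on $\Gamma$ in which every $C(v)$ is consecutive. Each edge of $T$ therefore lies on exactly two of the paths $P_{ij}$ with $\{i,j\}\in Z(T)$. Let $h^T$ be half the incidence vector of $Z(T)$. We have just shown that $h^T\in Y(T)$.

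This single dual vector certifies the scores of all the circular splits at once.

**Lemma 3.** *If $T$ is planar and $\sigma\in\mathcal C$, then $h^T(\sigma)=\ell(T,\sigma)$.*

**Proof.** Let $\chi:\Gamma\to\{0,1\}$ be the coloring defined by $\sigma$. In any extension of $\chi$, the path of a bichromatic pair contains a changing edge. Since each edge carries mass 1, we get $h^T(\sigma)\le\ell(T,\sigma)$.

For the converse we use a recursion in the manner of Fitch [15]. Let $c(v)$ be the number of bichromatic pairs created in the subtree of $v$. We prove the following claim by induction.

> Suppose that the parent of $v$ has color $s$, and that some taxon outside $C(v)$ has color $s$. Then the subtree of $v$ can be colored so that twice the number of changing edges in it, counting the edge above $v$, is at most
> $$c(v)+|\chi(\lambda(v))-s|+|\chi(\rho(v))-s| .$$

The claim is clear for a leaf. Let $v$ be internal, and let $a,p,q,b$ be the colors of the taxa $\lambda(u)\le\rho(u)<\lambda(u')\le\rho(u')$, in this order. By (4), the bound to be proved is

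$$
c(u)+c(u')+|a-b|+|p-s|+|q-s| . \tag{5}
$$

Suppose that we give $v$ a color $t$ that occurs on a taxon outside $C(u)$ and on a taxon outside $C(u')$. Then the induction hypothesis yields the bound

$$
c(u)+c(u')+2|s-t|+|a-t|+|p-t|+|q-t|+|b-t| . \tag{6}
$$

If $s\in\{a,b\}$, take $t=s$. This color occurs outside $C(v)$, and (6) equals (5).

Otherwise $a=b=1-s$. If $p=s$ or $q=s$, then three taxa of the interval $C(v)$ have the colors $1-s,\,s,\,1-s$ in this order. With a taxon of color $s$ outside $C(v)$, they give four taxa whose colors alternate around the circle. This is impossible for a circular split. So $p=q=1-s$, and we take $t=1-s$. This color occurs in both $C(u)$ and $C(u')$, hence outside each of them. Both (5) and (6) now equal $c(u)+c(u')+2$, and the claim follows.

For $v=r$ and $s=\chi(n)$, the bound in the claim is the number of bichromatic pairs of $Z(T)$, which is $2h^T(\sigma)$. ■

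**Theorem 1.** *Let $\mathbf D$ be a Kalmanson matrix with decomposition (2). Every PT $T$ has feasible weights of total $\sum_{\sigma\in\mathcal C}\alpha_\sigma\ell(T,\sigma)$, and these are nonnegative if $\mathbf D$ is a metric. If $T$ is planar, then*

$$
L(T,\mathbf D)=\sum_{\sigma\in\mathcal C}\alpha_\sigma\,\ell(T,\sigma)=\langle h^T,\mathbf D\rangle . \tag{7}
$$

**Proof.** For each $\sigma\in\mathcal C$, let $E_\sigma$ be the set of changing edges of an optimal extension. For a trivial split, take the corresponding external edge. Define

$$
w_e=\sum_{\sigma:\ e\in E_\sigma}\alpha_\sigma . \tag{8}
$$

We have $|P_{ij}\cap E_\sigma|\ge\delta^\sigma_{ij}$, with equality when $\sigma$ is trivial. Only trivial splits can have $\alpha_\sigma<0$, so $w$ is feasible. It has the stated total, and it is nonnegative if $\mathbf D$ is a metric.

If $T$ is planar, Lemma 3 shows that this total equals $\langle h^T,\mathbf D\rangle$. Since $h^T\in Y(T)$, both $w$ and $h^T$ are optimal. ■

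### 3.2. Circular Splits That Are Missing from a Tree

We now turn to arbitrary PTs. A split that is not a split of the tree has score at least 2, so MPP pays for it at least twice. The next lemma shows that, for strictly Kalmanson matrices, the dual of MEP does the same. The general bound of Lemma 2 is only 1.

**Lemma 4.** *Let $\mathbf D$ be strictly Kalmanson, and let $S$ be a PT for which $L(S,\mathbf D)$ is attained by weights $w\ge0$. Let $y\in Y(S)$ be optimal for Model 2. If $\sigma\in\mathcal C$ is not a split of $S$, then $y(\sigma)\ge2$.*

**Proof.** Color the sides of $\sigma$ red and blue. Call an active path *red* or *blue* if both its ends have that color, and *mixed* otherwise. Thus $y(\sigma)$ is the total mass of the mixed paths.

*Step 1: a red path and a blue path have no common vertex.* Suppose that a red path $P_{aa'}$ and a blue path $P_{bb'}$ meet at $v$. As $\sigma$ is circular, we can name their ends so that $a,a',b,b'$ occur in this order around the circle. Since $w\ge0$ and both paths are active,

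$$
\begin{aligned}
d_{ab}+d_{a'b'}&\le w(P_{ab})+w(P_{a'b'})\\
&\le w(P_{av})+w(P_{vb})+w(P_{a'v})+w(P_{vb'})=d_{aa'}+d_{bb'} .
\end{aligned}
$$

This contradicts the strict form of (1).

*Step 2: blocks.* Let $F$ be the set of edges of $S$ that lie on no red or blue path. Each edge of $F$ carries mass 1, all of it on mixed paths. Call the components of $S-F$ *blocks*, and let the *degree* of a block be the number of edges of $F$ incident to it. Contracting the blocks gives a tree $S^*$ with edge set $F$.

A block that contains an edge is a connected union of red and blue paths. By Step 1, these paths all have the same color. So the block contains taxa, and all of them have that color. A block without edges is either a leaf or an internal vertex, and in the latter case its degree is 3.

It follows that no block contains taxa of both colors, so $S^*$ has at least two vertices. Moreover, every block of degree at most 2 contains taxa, and we give it their color.

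*Step 3: the mixed paths with an end in a given block of degree at most 2 have mass at least 1.* Let $K$ be the block. If its degree is 1, every active path through its incident edge of $F$ is mixed and ends in $K$. These paths have mass 1.

Suppose that its degree is 2, with incident edges $e,e'\in F$. The end of $e$ in $K$ is an internal vertex, because otherwise $K$ would be a single leaf and have degree 1. All the paths that contain both $e$ and $e'$ use the same turn at this vertex. By (3), they have mass at most $1/2$. So the active paths that contain exactly one of $e$ and $e'$ have mass at least $2-2\cdot\frac12=1$. Each of them is mixed and ends in $K$.

*Step 4: conclusion.* A mixed path has exactly one end of each color. If two blocks of degree at most 2 have the same color, Step 3 therefore gives $y(\sigma)\ge2$.

Otherwise $S^*$ has at most two vertices of degree at most 2. A tree with three or more vertices has at least three such vertices. So $S^*$ is a single edge, joining a red block to a blue block. This edge induces $\sigma$, contrary to the hypothesis. ■

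### 3.3. Optimal Trees Are Planar

The following theorem does not assume that $\mathbf D$ is a metric, because the matrices produced by its induction need not be metrics.

**Theorem 2.** *Let $\mathbf D$ be strictly Kalmanson. If a PT $S$ with weights $w\ge0$ attains $L^*(\mathbf D)$, then $S$ is planar.*

**Proof.** We use induction on $n$. The case $n=3$ is trivial, so let $n\ge4$.

We first show that some internal edge of $S$ induces a circular split. Suppose not, and let $y\in Y(S)$ be optimal for Model 2. Every trivial split has $y(\sigma)=1$. By Lemma 4, every other circular split has $y(\sigma)\ge2$. Hence

$$
L^*(\mathbf D)=\sum_{\sigma\in\mathcal C}\alpha_\sigma\,y(\sigma)\ \ge \sum_{\sigma\in\mathcal C\text{ trivial}}\alpha_\sigma+2\sum_{\sigma\in\mathcal C\text{ nontrivial}}\alpha_\sigma . \tag{9}
$$

Consider the planar comb $T_0$ whose internal vertices have the sets $C(v)=\{1,\dots,k\}$, for $k=2,\dots,n-1$. Given $\sigma\in\mathcal C$, give the vertex of $\{1,\dots,k\}$ the color of taxon $k$. The changing edges then correspond to the color changes in the sequence $1,\dots,n$, so $\ell(T_0,\sigma)\le2$.

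The trivial splits have score 1 on $T_0$. So does the nontrivial split with side $\{1,2\}$, whose coefficient is positive. By (7), $L(T_0,\mathbf D)$ is strictly smaller than the right-hand side of (9). This is a contradiction.

So let $e$ be an internal edge of $S$ whose split has two arcs $I$ and $J$ as sides. Let $v$ be the end of $e$ on the side of $J$. Let $S_I$ consist of $e$ and the part of $S$ on the side of $I$. It is a PT with leaf set $I\cup\{v\}$, and $3\le|I|+1\le n-1$.

Order $I\cup\{v\}$ circularly by putting $v$ in the place of the arc $J$. Define a matrix $\mathbf D'$ on this set by

$$
d'_{ij}=d_{ij},\qquad d'_{iv}=\max_{b\in J}\,\{d_{ib}-w(P_{vb})\}\qquad (i,j\in I).
$$

We claim that $\mathbf D'$ is strictly Kalmanson. Only the quadruples that contain $v$ need to be checked. Let $i,j,k$ occur in this order along $I$, and let $b\in J$ attain the maximum in $d'_{iv}$. The taxa $b,i,j,k$ are in circular order, so

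$$
d'_{iv}+d_{jk}=d_{ib}+d_{jk}-w(P_{vb})<d_{jb}+d_{ik}-w(P_{vb})\le d'_{jv}+d_{ik}.
$$

Choosing instead a taxon $b$ that attains the maximum in $d'_{kv}$ gives $d'_{kv}+d_{ij}<d'_{jv}+d_{ik}$. This proves the claim.

Replace $S_I$ in $S$ by any PT on $I\cup\{v\}$ with real weights, attached at $v$. By the definition of $\mathbf D'$, the resulting weights are feasible for $\mathbf D$ if and only if those of the inserted tree are feasible for $\mathbf D'$. Since $(S,w)$ attains $L^*(\mathbf D)$, the tree $S_I$ with its nonnegative weights attains $L^*(\mathbf D')$.

By induction, $S_I$ is planar. For each of its edges, the side that does not contain $v$ is therefore an arc contained in $I$. So all these edges induce circular splits of $\Gamma$. Exchanging the roles of $I$ and $J$ deals with the remaining edges of $S$. ■

We can now prove the main result.

**Theorem 3.** *Let $\mathbf D=\sum_{\sigma\in\mathcal C}\alpha_\sigma\delta^\sigma$ be a Kalmanson metric. Then*

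$$
z^*(\mathbf D)\;=\;\min_{S\text{ any PT}}\ \sum_{\sigma\in\mathcal C}\alpha_\sigma\,\ell(S,\sigma)\;=\;\frac12\min_{T\text{ planar}}\ \sum_{\{i,j\}\in Z(T)}d_{ij}. \tag{10}
$$

*A planar PT that attains the last minimum is optimal for MPP and, with the weights (8), for MEP. If $\mathbf D$ is also strictly Kalmanson, then every optimal PT of either problem is planar.*

**Proof.** For $\varepsilon>0$, the matrix $\mathbf D_\varepsilon=\mathbf D+\varepsilon\sum_{\sigma\in\mathcal C}\delta^\sigma$ is a strictly Kalmanson metric. By Lemma 1 and Theorem 2,

$$
L^*(\mathbf D_\varepsilon)=\min_{T\text{ planar}}L(T,\mathbf D_\varepsilon).
$$

Both sides are continuous in $\varepsilon$, so the equality also holds for $\mathbf D$. Lemma 1 and (7) then give

$$
z^*(\mathbf D)=\min_{T\text{ planar}}\langle h^T,\mathbf D\rangle=\min_{T\text{ planar}}\sum_{\sigma\in\mathcal C}\alpha_\sigma\ell(T,\sigma).
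$$

By Theorem 1, every PT $S$ with the weights (8) is a solution of MEP of length $\sum_\sigma\alpha_\sigma\ell(S,\sigma)$. So this quantity is at least $z^*(\mathbf D)$ for every $S$. This proves (10) and the second statement.

It also shows that every optimal PT for MPP is optimal for MEP. The last statement now follows from Lemma 1 and Theorem 2. ■

## 4. EXACT SOLUTION

### 4.1. Dynamic Programming

A subtree of a planar PT affects the rest of the zigzag tour only through its two taxa $\lambda$ and $\rho$. This leads to a recursion with four indices.

A *state* is a quadruple $(i,j,p,q)$ with $1\le i\le p\le q\le j\le n-1$. Consider the rooted binary trees with leaves $i,\dots,j$ from left to right whose root has $\lambda=p$ and $\rho=q$. Let $\Phi(i,j,p,q)$ be the least total distance of the pairs created in such a tree, or $+\infty$ if there is no such tree.

We have $\Phi(i,i,i,i)=0$. For $i<j$, let $k$ be the last leaf of the left subtree. Then (4) gives

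$$
\Phi(i,j,p,q)=\min_{\substack{p\le k<q\\ i\le a\le p,\ \ q\le b\le j}}\big\{\Phi(i,k,a,p)+d_{ab}+\Phi(k+1,j,q,b)\big\}. \tag{11}
$$

**Theorem 4.** *Given a Kalmanson metric and its order, an optimal solution of MEP can be found with $O(n^6)$ arithmetic operations and $O(n^4)$ stored numbers. Given $m$ circular splits with nonnegative weights and their order, an optimal solution of MPP can be found with $O(mn^2+n^6)$ operations.*

**Proof.** By Theorem 3,

$$
z^*(\mathbf D)=\tfrac12\min_{p<q}\big\{\Phi(1,n-1,p,q)+d_{pn}+d_{qn}\big\}.
$$

Process the intervals in order of increasing length. For $i\le p\le k<b\le n-1$, store

$$
\Psi(i,k,p,b)=\min_{i\le a\le p}\{\Phi(i,k,a,p)+d_{ab}\}.
$$

This takes $O(n^5)$ operations in all. Then (11) is the minimum of $\Psi(i,k,p,b)+\Phi(k+1,j,q,b)$ over $k$ and $b$, which takes $O(n^6)$ operations in all.

Backtracking gives an optimal planar PT. Its weights (8) require one optimal extension for each circular split. Each extension is found in linear time [15].

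For MPP, first compute $\mathbf D=\sum_\sigma\alpha_\sigma\delta^\sigma$ with $O(mn^2)$ operations. By Theorem 3, the same PT is optimal. ■

The dominant step makes one addition and one comparison for each tuple $i\le p\le k<q\le b\le j$. There are $\binom{n+3}{6}$ such tuples, fewer than $1.5\cdot10^9$ for $n=100$.

### 4.2. A Linear Description of the Zigzag Tours

Let $H$ be the convex hull of the vectors $h^T$ of the planar PTs. The method of Martin, Rardin, and Campbell [25] turns (11) into a linear description of $H$.

A *join* is a pair of states $(i,k,a,p)$ and $(k+1,j,q,b)$. It *uses* these two states, *produces* the state $(i,j,p,q)$, and *creates* the pair $\{a,b\}$. A state $(1,n-1,p,q)$ with $p<q$ is a *top* state, and it creates the pairs $\{p,n\}$ and $\{q,n\}$.

Introduce a nonnegative variable for each join and for each top state, and impose the following conditions.

1. The variables of the top states sum to 1.
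2. For each state with $i<j$, the variables of the joins that produce it have the same sum as those of the joins that use it. For a top state, the latter sum is replaced by its own variable.
3. Each $h_{ab}$ is half the sum of the variables of the joins and top states that create $\{a,b\}$.

Every planar PT gives a 0–1 solution with $h=h^T$.

Conversely, take any solution and draw a planar PT at random. Choose a top state with probability equal to its variable. Then expand each state with $i<j$ by a join that produces it, chosen with probability proportional to its variable. A state occurs at most once in a tree. By Condition 2 and induction on decreasing $j-i$, each join is chosen with probability equal to its variable. So $h$ is the expectation of $h^T$.

Thus Conditions 1–3 describe $H$ with $O(n^7)$ variables.

## 5. LOWER BOUNDS

In this section $\mathbf D$ is an arbitrary matrix, and the taxa are placed on the circle in an arbitrary order. Consider the following linear program.

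**Model 3.**

$$
z_{\mathcal C}(\mathbf D)=\min\ \langle y,\mathbf D\rangle
$$

subject to

$$
y(\sigma)=1\qquad\text{for every trivial split }\sigma \tag{12}
$$

$$
y(\sigma)\ge1\qquad\text{for every split }\sigma \tag{13}
$$

$$
y(\sigma)\ge h(\sigma)\qquad\forall\,\sigma\in\mathcal C \tag{14}
$$

$$
y\ge0,\qquad h\in H. \tag{15}
$$

By the max-flow min-cut theorem, constraints (13) can be replaced by $n-1$ systems of flow constraints with capacities $y$. Together with Section 4.2, this gives a model of polynomial size.

Constraints (12) and (13) say that $2y$ belongs to the subtour relaxation of the traveling salesman problem. So $z_{\mathcal C}$ is at least the subtour relaxation of the traveling salesman bound of [7]. Constraints (14) raise the requirement on each circular split from 1 to its average score on a common mixture of planar PTs. The content of the next theorem is that this remains valid when the optimal tree is not planar.

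**Theorem 5.** *For every matrix $\mathbf D$ and every circular order, $z_{\mathcal C}(\mathbf D)\le z^*(\mathbf D)$. Moreover, let $\mathbf K$ be a Kalmanson metric for this order with $|d_{ij}-K_{ij}|\le\varepsilon$ for all $i,j$. Then a solution of MEP for $\mathbf D$ of length at most $z_{\mathcal C}(\mathbf D)+n\varepsilon$ can be computed from $\mathbf K$ with $O(n^6)$ operations. In particular, $z_{\mathcal C}(\mathbf D)=z^*(\mathbf D)$ if $\mathbf D$ is a Kalmanson metric for this order.*

**Proof.** Let $S$ be any PT. We claim that some $y\in Y(S)$ and $h\in H$ satisfy (14).

Suppose not. Then the compact convex set

$$
\{(y(\sigma)-h(\sigma))_{\sigma\in\mathcal C}:\ y\in Y(S),\ h\in H\}
$$

is disjoint from the nonnegative orthant. By separation, there is a vector $\beta\ge0$ such that $\sum_\sigma\beta_\sigma(y(\sigma)-h(\sigma))<0$ for all $y\in Y(S)$ and $h\in H$. The Kalmanson metric $\mathbf B=\sum_{\sigma\in\mathcal C}\beta_\sigma\delta^\sigma$ then satisfies

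$$
L(S,\mathbf B)<\min_{h\in H}\langle h,\mathbf B\rangle=z^*(\mathbf B)=L^*(\mathbf B),
$$

by Theorem 3 and Lemma 1. This contradiction proves the claim.

The vector $y$ of the claim satisfies (12), and it satisfies (13) by Lemma 2. Therefore $z_{\mathcal C}(\mathbf D)\le\langle y,\mathbf D\rangle\le L(S,\mathbf D)$. As $S$ is arbitrary, $z_{\mathcal C}(\mathbf D)\le L^*(\mathbf D)\le z^*(\mathbf D)$.

Now let $(y,h)$ be any solution of Model 3. The coefficients of $\mathbf K$ in (2) are nonnegative, so (14) and Theorem 3 give

$$
\langle y,\mathbf K\rangle\ge\langle h,\mathbf K\rangle\ge z^*(\mathbf K).
$$

By (12), the entries of $y$ sum to $n/2$. Hence $z_{\mathcal C}(\mathbf D)\ge z^*(\mathbf K)-n\varepsilon/2$.

Finally, compute an optimal tree for $\mathbf K$ by Theorem 4, and add $\varepsilon/2$ to each external edge. The result is a solution of MEP for $\mathbf D$ of length $z^*(\mathbf K)+n\varepsilon/2\le z_{\mathcal C}(\mathbf D)+n\varepsilon$. ■

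For a given order, a matrix $\mathbf K$ with the smallest $\varepsilon$ is found by a linear program in the coefficients of (2).

## 6. EXAMPLES AND LIMITS

### 6.1. The Metric of a Cycle

Let $n\ge4$ be even, and let $\mathbf D$ be the shortest path metric of the cycle $1,\dots,n$ with unit edges. It is the sum of the $n/2$ circular splits with sides of equal size. No PT has two of these splits, so all of them but at most one have score at least 2. The comb $T_0$ has score 1 on one of them and 2 on the others. By Theorems 3 and 5,

$$
z_{\mathcal C}(\mathbf D)=z^*(\mathbf D)=n-1 .
$$

The traveling salesman bound is only $n/2$.

The same metric shows that the two criteria do not agree on every tree. Let $n=6$. Let $S$ be the comb with the cherries $\{1,5\}$ and $\{2,4\}$ whose central edge separates the odd taxa from the even ones. Put weight 1 on the central edge and on the external edges, and weight 0 on the other two edges. These weights are feasible and have total 7.

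However, the splits with sides $\{1,2,3\}$, $\{6,1,2\}$, and $\{2,3,4\}$ have scores 3, 3, and 2 on $S$, for a total of 8. So a nonplanar tree can be cheaper for MEP than for MPP, and the statement of Theorem 3 on MEP is stronger than its statement on MPP.

### 6.2. Steiner Trees and Two Circular Orders

Let the taxa be points of $\mathbb R^m$, and let $\mathbf D$ contain their distances in the maximum norm. It is known that $z^*(\mathbf D)$ is then the length of a shortest Steiner tree (see [21]). Indeed, a Steiner tree yields a solution of MEP that is no longer. Conversely, given a solution $(T,w)$, extend each coordinate $f$ from the taxa to the vertices of $T$ by

$$
f(v)=\min_{i\in\Gamma}\{f(i)+w(P_{iv})\}.
$$

This places the vertices so that each edge $e$ has length at most $w_e$.

Theorem 4 therefore solves the Steiner problem in the maximum norm, in any dimension, whenever the distances between the terminals are Kalmanson. The same correspondence shows that one circular order cannot be replaced by two.

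**Theorem 6.** *MEP is $\mathcal{NP}$-hard on sums of two metrics, each of which is Kalmanson for its own given order.*

**Proof.** Take integer points $(x_i,x'_i)$ in the plane, and put $d_{ij}=|x_i-x_j|+|x'_i-x'_j|$. Each summand is Kalmanson for the order of the corresponding coordinate. The map $(x,x')\mapsto(x+x',\,x-x')$ is an isometry from the rectilinear plane onto the plane with the maximum norm. So $z^*(\mathbf D)$ is the length of a shortest rectilinear Steiner tree, which is $\mathcal{NP}$-hard to compute [18]. ■

## 7. CONCLUSION

On Kalmanson metrics, the minimum evolution problem has the same optimal value as the maximum parsimony problem on the underlying circular splits. Both problems are solved by a planar tree with a shortest zigzag tour, and such a tree can be found in polynomial time. For other matrices, the same structure gives a linear lower bound of polynomial size. Its error is controlled by the distance from the matrix to the Kalmanson metrics of the chosen order.

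The exact results require the triangle inequality for MEP and binary characters for MPP. We have not tested Model 3 numerically, and its strength on estimated distances that are far from circular remains to be measured. Two questions are left open. The first is whether MEP is polynomial on Kalmanson matrices that violate the triangle inequality. The second is whether the first equality in (10) extends to all the weakly compatible split systems of [1].
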